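# On order selection in nonparametric regression models with Gaussian ARMA errors

Claude

*Autonomous unpublished manuscript*

**Abstract** A regression function and an autoregressive and moving average (ARMA) model for its errors can be fitted together by spline least squares. We determine when the Bayesian information criterion (BIC) then finds the true ARMA orders. The innovations are Gaussian, the candidate orders are bounded, the number $J=o(n)$ of basis functions is nonrandom, and the fit is global over the causal and invertible region. The answer depends on one computable number $\mathcal E_n$, which measures how strongly the leverage of the design concentrates in a band of frequencies. Suppose that $J=O(\sqrt n)$, that the total squared approximation error is $o(\log n)$, and that two surplus AR and MA terms are allowed. Then, for an arbitrary covariate sequence, BIC is consistent if $\mathcal E_n/\log n$ is below one constant and inconsistent if it is above another. When the covariate is time and $J$ dominates both $\log n$ and the approximation error, $m$ surplus AR and MA terms produce a likelihood ratio statistic of size $(\pi m+O(\log m))J$, which to leading order is the maximum over all designs. We also find the polynomial mixing rate at which BIC breaks down, and show that a restricted likelihood removes the effect of the design.

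**Keywords** nonparametric model with correlated errors · order selection · leverage · restricted likelihood · splines

## 1 Introduction

Time series that respond nonlinearly to a covariate are often described by

$$Y_t=g_0(X_t)+\epsilon_t,\qquad t=1,\dots,n, \tag{1}$$

where $g_0$ is smooth and $\{\epsilon_t\}$ is an ARMA process (see, e.g., Kohn et al. 1992; Opsomer et al. 2001). Shao and Yang (2017) studied estimation and order selection for a two-step fit, in which a spline trend is removed first. Zheng et al. (2024) proposed to fit the spline and the ARMA model jointly. For known orders and geometrically mixing covariates, they showed that a local minimizer estimates $g_0$ at the optimal rate and the ARMA parameters with oracle efficiency. They left the validity of BIC open.

For an observed ARMA process, Hannan (1980) proved that BIC is consistent when the MA zeros are kept a fixed distance from the unit circle. An overfitted ARMA model is not identifiable, and its likelihood ratio has a nonstandard limit (Hannan 1982; Veres 1987; Dacunha-Castelle and Gassiat 1999). With a fixed number of regressors, detrending is known to distort the residual spectrum (Nelson and Kang 1981), and restricted likelihood reduces the resulting bias (Tunnicliffe Wilson 1989; Cheang and Reinsel 2000).

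These results do not cover a regression space of growing dimension together with unrestricted ARMA parameters. In that setting the two parts of the model interact. The spline can absorb the noise in a narrow band of frequencies, and nearly cancelling AR and MA zeros close to the unit circle can then fit the gap.

This paper measures that interaction for every design, assuming Gaussian innovations and fixed orders. Up to terms of order $\log n$, $J^2/n$ and the approximation error, the gain from at least two surplus AR and MA terms is bounded above and below by multiples of a design index $\mathcal E_n$. When those terms are controlled, this gives a condition for consistency of BIC that is necessary and sufficient up to a constant factor.

Two consequences concern the standard designs. For geometrically mixing covariates with a density bounded above and below, BIC is consistent under mild undersmoothing. For a time trend it fails, even with a rate-optimal number of knots. In the trend case the gain from overfitting is about $\pi$ times the *product* of the number of basis functions and the surplus order $m$, for large fixed $m$. Information criteria charge only for the sum of the two dimensions.

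Section 2 defines the criterion and the index. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 Model setup and order selection method

Let $\mathcal P_k$ be the set of real polynomials of degree at most $k$ that equal one at the origin and have no zero in the closed unit disc. The errors form the stationary solution of $\phi_*(B)\epsilon_t=\theta_*(B)\zeta_t$, where $B$ is the backshift operator.

Let $\mathbf W$ be an $n\times J$ matrix determined by the covariates, with column space $\mathcal W$. Unless splines are specified, $\mathbf W$ is arbitrary. In the *spline design*, $X_t\in[0,1]$ and row $t$ contains the values at $X_t$ of the $J$ B-splines of a fixed order $\kappa\ge2$ on $J_0=J-\kappa+1$ equal intervals. The *trend design* is the spline design with $X_t=t/n$. The approximation error is

$$b_n=\min_{v\in\mathcal W}\sum_{t=1}^n\{g_0(X_t)-v_t\}^2 .$$

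In a spline design, $b_n=O(nJ^{-2\alpha})$ if $g_0$ has a bounded $\alpha$th derivative and $\alpha\le\kappa$. If that derivative is continuous and $\alpha<\kappa$, then $b_n=o(nJ^{-2\alpha})$ (de Boor 1978).

Let $S$ be the $n\times n$ lower shift matrix. The criterion of Zheng et al. (2024), minimized over all causal and invertible models of orders $(p,q)$, is

$$\mathcal L(p,q)=\inf_{\boldsymbol\beta\in\mathbb R^J,\ \phi\in\mathcal P_p,\ \theta\in\mathcal P_q}\big\|\theta(S)^{-1}\phi(S)(\mathbf Y-\mathbf W\boldsymbol\beta)\big\|^2 .$$

The selected orders minimize

$$n\log\mathcal L(p,q)+c_n(p+q),\qquad p\le\bar p,\ q\le\bar q, \tag{2}$$

and BIC is the choice $c_n=\log n$. With $(p_*,q_*)$ the true orders, the likelihood ratio statistic is

$$\Lambda(p,q)=n\log\{\mathcal L(p_*,q_*)/\mathcal L(p,q)\}.$$

For $j\in\mathbb Z/n\mathbb Z$, put $\lambda_j=2\pi j/n$ and $e_j=n^{-1/2}(e^{it\lambda_j})_{t=1}^n$. The leverage of frequency $\lambda_j$ is $\ell_j=\|P_{\mathcal W}e_j\|^2$, where $P_{\mathcal W}$ is the hat matrix. These leverages are a finite-sample version of the regression spectrum of Grenander and Rosenblatt (1957). A *band* is a nonempty cyclic interval $I$ of indices. Define

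$$\mathcal E_n=\max_{I}\frac1{|I|}\Big(\sum_{j\in I}\ell_j\Big)^2, \tag{3}$$

and let $\mathcal E_n^0$ be the same maximum over bands centered at zero. Since $\ell_j\le1$ and $\sum_j\ell_j\le J$, we have $\mathcal E_n^0\le\mathcal E_n\le J$. Both numbers can be computed before the responses are observed.

## 3 Asymptotic properties

We use the following conditions.

**(C1)** The polynomials $\phi_*\in\mathcal P_{p_*}$ and $\theta_*\in\mathcal P_{q_*}$ have degrees exactly $p_*$ and $q_*$ and no common zero. The bounds $\bar p\ge p_*$ and $\bar q\ge q_*$ are fixed.

**(C2)** The $\zeta_t$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, and are independent of the covariates.

**(C3)** $J$ is nonrandom, $J=o(n)$ and $b_n=o(n)$.

*Remark 1* Except in Theorem 3, the designs form an arbitrary deterministic sequence. For random covariates the results apply conditionally, and by a subsequence argument the hypotheses on the design need only hold in probability.

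**Theorem 1** *Suppose (C1)–(C3) hold. Fix $p,q$ and $\varepsilon>0$, and put $m=\min(p-p_*,q-q_*)$. There are constants $c,C>0$, not depending on the design or on $g_0$, such that the following statements hold with probability tending to one.*

*(i) If $m\ge0$, then*
$$\Lambda(p,q)\le(2\lfloor m/2\rfloor+\varepsilon)\log n+C(\mathcal E_n+b_n).$$

*(ii) If $m\ge2$, then*
$$\Lambda(p,q)\ge c\,\mathcal E_n-C(\log n+J^2/n+b_n).$$
*If $m\ge1$, the same bound holds with $\mathcal E_n^0$ in place of $\mathcal E_n$.*

*(iii) If $m<0$, then $\Lambda(p,q)\le-cn$.*

The coefficient of $\log n$ in (i) leaves a margin below the BIC penalty, so the outcome is decided by the design.

**Corollary 1** *Suppose (C1)–(C3) hold and $J^2/n+b_n=o(\log n)$. There are constants $0<c_1<c_2$, not depending on the design, with the following properties.*

*(i) If $\mathcal E_n\le c_1\log n$ for large $n$, then BIC selects $(p_*,q_*)$ with probability tending to one.*

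*(ii) If $\mathcal E_n\ge c_2\log n$ for large $n$, $\bar p\ge p_*+2$ and $\bar q\ge q_*+2$, then it does so with probability tending to zero.*

The next theorem shows how large the effect can be.

**Theorem 2** *Suppose (C1)–(C3) hold and $\log n+b_n=o(J)$. There is a constant $C_*$, depending only on $\phi_*$ and $\theta_*$, such that for each fixed $m\ge1$ the following statements hold with probability tending to one.*

*(i) For every design,*
$$\Lambda(p_*+m,q_*+m)\le(\pi m+\log m+C_*)J .$$

*(ii) For the trend design, $\mathcal E_n^0\ge J/10$ and*
$$\Lambda(p_*+m,q_*+m)\ge(\pi m-\log m-C_*)J .$$

Thus $2m$ surplus parameters can act like roughly $\pi mJ$ of them.

**Corollary 2** *Consider the trend design under the conditions of Theorem 2, with $\bar p>p_*$ and $\bar q>q_*$. If $c_n=o(J)$, then (2) selects $(p_*,q_*)$ with probability tending to zero.*

In particular, BIC fails at $J\asymp n^{1/(2\alpha+1)}$ for every trend with $\alpha$ continuous derivatives, $1\le\alpha<\kappa$.

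*Remark 2* The models that produce this failure have zeros within $O(J/n)$ of the unit circle. There is therefore no conflict with consistency results that keep the zeros a fixed distance from it.

We turn to stationary covariates. For $0<\nu\le1/2$, let $\mathcal M_\nu$ be the class of strictly stationary sequences whose marginal density on $[0,1]$ is bounded away from zero and infinity, and whose $\beta$-mixing coefficients are $O(k^{-\nu})$.

**Theorem 3** *Suppose (C1) and (C2) hold, and $g_0$ has a bounded $\alpha$th derivative with $2\le\alpha\le\kappa$. Consider the spline design with nonrandom $J\asymp n^\gamma$, where $1/(2\alpha)\le\gamma<1/2$.*

*(i) If $\gamma<2\nu/(1+2\nu)$, then $\mathcal E_n=O_p(1)$ and BIC is consistent for every covariate process in $\mathcal M_\nu$.*

*(ii) If $\gamma>2\nu/(1+2\nu)$, $\bar p>p_*$ and $\bar q>q_*$, then for some process in $\mathcal M_\nu$, BIC selects $(p_*,q_*)$ with probability tending to zero.*

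Geometric mixing is covered by $\nu=1/2$, for which (i) holds throughout the stated range of $\gamma$.

Finally, the dependence on the design can be removed by the restricted likelihood of Patterson and Thompson (1971). Delete any redundant columns of $\mathbf W$, and let $J$ count those that remain. With $\Pi=\theta(S)^{-1}\phi(S)$, set

$$\mathcal R(p,q)=\inf_{\boldsymbol\beta,\ \phi\in\mathcal P_p,\ \theta\in\mathcal P_q}\Big\{(n-J)\log\|\Pi(\mathbf Y-\mathbf W\boldsymbol\beta)\|^2+\log\det(\mathbf W^\top\Pi^\top\Pi\mathbf W)\Big\}.$$

**Theorem 4** *Suppose (C1)–(C3) hold, $J\log n=o(n)$ and $b_n=o(\log n)$. For every design, the minimizer of $\mathcal R(p,q)+5(\bar p+\bar q)(p+q)\log n$ over $p\le\bar p$, $q\le\bar q$ equals $(p_*,q_*)$ with probability tending to one.*

With splines and $J\asymp n/\log^2n$, this applies to every covariate sequence in $[0,1]$ and every $g_0$ that is Hölder continuous with exponent above $1/2$.

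## 4 Concluding remarks

Whether BIC can be used with the joint spline and ARMA fit depends on the temporal arrangement of the covariates, and the index (3) measures this dependence. A large index is a reason to use the restricted likelihood.

The proofs use Gaussian innovations, fixed maximal orders and a nonrandom number of knots. The consistency statements require $b_n=o(\log n)$, which generally means selecting the orders with more knots than are optimal for estimating $g_0$. The model can be refitted with fewer knots afterwards. We have not determined what happens between the two constants of Corollary 1, or at equality in Theorem 3.

## Appendix

### A. The main propositions and proofs

We take $\sigma=1$ and $n$ large. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\int$ without limits for the average over $\lambda\in[-\pi,\pi]$. Constants may depend on the orders and on $\phi_*,\theta_*$, but not on the design. We argue as if $\dim\mathcal W=J$, since a smaller rank only improves the bounds used below.

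**Filters.** Let $\mathcal F_{pq}$ be the set of functions $r=\phi\theta_*/(\theta\phi_*)$ with $\phi\in\mathcal P_p$ and $\theta\in\mathcal P_q$. Put $d=\max(p+q_*,q+p_*,1)$. For such an $r$, define

$$T=r(S),\quad A=A_r=T^\top T,\quad F=(A-I)(A+I)^{-1},\quad D(r)=\|F\|_F^2,$$

$$w(\lambda)=|r(e^{i\lambda})|^2,\qquad f=(w-1)/(w+1).$$

Let $a_1,\dots,a_n$ be the eigenvalues of $A$. Let $N(t)=\#\{i:a_i>t\}$, and let $\mu(t)$ be the normalized measure of $\{w>t\}$. We have $\det A=1$, $\int\log w=0$, $\|A\|\le\sup w$ and $\|T^{\pm1}\|\le(2n)^d$.

**The profiled criterion.** Put $\Pi_*=\phi_*/\theta_*$ and $V=\Pi_*(S)\mathcal W$, and let $P$ be the projection onto $V$. For positive definite $A$, define the symmetric matrix $M(A)$ by

$$y^\top M(A)y=\min_{v\in V}(y-v)^\top A(y-v).$$

It is increasing in $A$ and vanishes on $V$. In blocks relative to $V\oplus V^\perp$, its restriction to $V^\perp$ is

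$$A_{22}-A_{21}A_{11}^{-1}A_{12}=\{(A^{-1})_{22}\}^{-1}. \tag{4}$$

The two sides of (4) give, respectively,

$$\|M(A)-M(I)\|_F\le\|A-I\|_F+\sqrt J\|A\|,\qquad \|M(A_r)-M(A_{r'})\|_F\le2L^9\|T-T'\|_F, \tag{5}$$

where $T'=r'(S)$ and $L$ bounds the norms of $T^{\pm1}$ and $T'^{\pm1}$.

Let $v_0$ attain the minimum defining $b_n$, and put $y=\Pi_*(S)(\mathbf Y-v_0)$. Then $\mathcal L(p,q)=\mathcal L_0-G_{pq}$, where

$$\mathcal L_0=y^\top M(I)y,\qquad G(r)=y^\top\{M(I)-M(A_r)\}y,\qquad G_{pq}=\sup_{r\in\mathcal F_{pq}}G(r).$$

**Reduction to white noise.** We have $y=(\zeta_1,\dots,\zeta_n)^\top+\delta$. The vector $\delta$ collects the approximation error and the presample terms. It is independent of $\zeta_1,\dots,\zeta_n$ and satisfies $\|\delta\|^2\le C_1b_n+O_p(1)$. In particular $\mathcal L_0/n\to_p1$.

By the Cauchy–Schwarz inequality, a set of $N(0,I)$ probability $\eta$ has $N(\delta,I)$ probability at most $\eta^{1/2}e^{\|\delta\|^2/2}$. Put

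$$x=C_1b_n+\log\log n .$$

Call an event *negligible* if its probability under $y\sim N(0,I)$ is $O(e^{-x})$. Negligible events have probability $o(1)$ in the actual model, so we compute under $y\sim N(0,I)$ from now on. We use the standard bound, for symmetric $H$,

$$\Pr\big\{|y^\top Hy-\operatorname{tr}H|>C(\|H\|_F\sqrt u+\|H\|u)\big\}\le2e^{-u}. \tag{6}$$

The coefficients of $\phi$ and $\theta$ are bounded. By (5), there is therefore a set $\mathcal N\subset\mathcal F_{pq}$ with $|\mathcal N|\le n^C$ that approximates every $M(A_r)$ to within $n^{-2}$. Outside a negligible event, $G_{pq}\le\max_{\mathcal N}G+1$.

**Circulant comparison.** A superscript $\circ$ means that $S$ is replaced by the cyclic shift $Z$. Since $S-Z$ has rank one, $A-A^\circ$ and $F-F^\circ$ have bounded rank. So does $P-P^\circ$, because $V$ and $V^\circ$ share a subspace of bounded codimension. Matrices of bounded norm whose difference has bounded rank have traces that differ by $O(1)$.

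The matrix $A^\circ$ has eigenvectors $e_j$ and eigenvalues $w(\lambda_j)$. Since $|\Pi_*|$ is bounded above and below on the unit circle,

$$\|P^\circ e_j\|^2=\sup_{0\ne v\in\mathcal W+i\mathcal W}\frac{|\langle e_j,\Pi_*(Z)v\rangle|^2}{\|\Pi_*(Z)v\|^2}\asymp\ell_j. \tag{7}$$

The design enters the upper bounds through $h(r)=|\operatorname{tr}PF|+\operatorname{tr}PF^2$.

**Proposition 1** *For each $s\in(0,1)$ there are $c,C>0$ such that, for all $r\in\mathcal F_{pq}$,*
$$\log Ee^{sG(r)/2}\le-cD(r)+C\{1+h(r)\}.$$

*Proof.* Let $\tau\ge3$ be a constant chosen below. Obtain $\tilde A$ from $A$ by replacing each $a_i$ with $\tilde a_i=\min(a_i,\tau)$, and put $K=\tilde A-I$. On $V^\perp$,

$$M(A)\succeq M(\tilde A)=I+K_{22}-\Xi,\qquad \Xi=K_{21}\tilde A_{11}^{-1}K_{12},\qquad 0\preceq\Xi\preceq\tau I.$$

Expand $\Xi$ into rank-one terms along orthonormal eigenvectors $v_i$ of $\tilde A_{11}$. If the eigenvalue is at least $1/2$, the term has trace at most $2\|Kv_i\|^2$. Otherwise $\|Kv_i\|\ge1/2$, and the trace is at most $\tau\le4\tau\|Kv_i\|^2$. Hence $\operatorname{tr}\Xi\le4\tau\operatorname{tr}PK^2$.

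Gaussian integration, concavity of $\log\det$ and Fischer's inequality give

$$\begin{aligned}-2\log Ee^{sG(r)/2}&\ge\log\det(I+sK_{22}-s\Xi)\\&\ge\log\det(I+sK_{22})-\tfrac{s}{1-s}\operatorname{tr}\Xi\\&\ge\log\det(I+sK)-s\operatorname{tr}PK-\tfrac{s}{1-s}\operatorname{tr}\Xi.\end{aligned}$$

Comparing eigenvalues shows that $K^2\preceq CF^2$ and $\pm(K-2F)\preceq CF^2$. The last two terms are therefore at least $-Ch(r)$.

Let $k_s(a)=\log(1-s+sa)-s\log a$. This function is at least $c(a-1)^2/(a+1)^2$ and tends to infinity with $a$. Since $\det A=1$,

$$\log\det(I+sK)=\sum_ik_s(\tilde a_i)-s\sum_i\log_+(a_i/\tau).$$

With $t_0$ and $C_0$ from Lemma 3(iii), choose $\tau\ge t_0$ such that $k_s(\tau)\ge2C_0$. The right side is then at least $\frac12\sum_ik_s(\tilde a_i)-C_0\ge cD(r)-C_0$. □

**Proposition 2** *For $r\in\mathcal F_{pq}$, we have $h(r)^2\le C(1+\mathcal E_n)\{1+D(r)\}$. If $(p,q)=(p_*,q_*)$, then $\mathcal E_n$ may be replaced by $J^2/n$.*

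*Proof.* The circulant comparison gives $h(r)\le C+C\sum_j\ell_j|f(\lambda_j)|$. Each set $\{j:|f(\lambda_j)|>u\}$ is a union of at most $2d$ disjoint bands. By (3), Lemma 3(i) and Lemma 2,

$$\sum_j\ell_j|f(\lambda_j)|\le\int_0^1\big(2d\,\mathcal E_n\,\#\{j:|f(\lambda_j)|>u\}\big)^{1/2}du\le C\mathcal E_n^{1/2}\Big\{1+\Big(n\int f^2\Big)^{1/2}\Big\}.$$

Lemma 3(i) also gives $n\int f^2\le D(r)+C$. The second claim follows from $h(r)\le2J\|F\|$ and Lemma 4(ii). □

The two propositions and Markov's inequality yield, for every real $u$,

$$\Pr\{G(r)>u\}\le\exp\{-su/2-cD(r)+C(1+\mathcal E_n)\}. \tag{8}$$

A union bound shows that, outside a negligible event,

$$G(r)\le-cD(r)+C(\mathcal E_n+\log n+x)\quad\text{for all }r\in\mathcal N, \tag{9}$$

$$0\le G_{p_*q_*}\le C(J^2/n+\log n+x). \tag{10}$$

For $m\ge0$, (9) gives $G_{pq}=o_p(n)$, and hence

$$\Lambda(p,q)=\{1+o_p(1)\}(G_{pq}-G_{p_*q_*}). \tag{11}$$

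**Proof of Theorem 1.** Part (iii) follows from (9) and Lemma 4(i).

*Part (i).* If $\mathcal E_n+x>\log n$, then (9) suffices. Otherwise (9) allows us to discard all $r\in\mathcal N$ with $D(r)>C\log n$. We bound the entropy of the remaining filters, following the local entropy approach to order estimation (see, e.g., Gassiat and van Handel 2013).

Partition them as in Lemma 4(iii), and in each class choose an $r'$ that minimizes $\operatorname{tr}M(A_{r'})$. Apply (6) with $u=C\log n$ to all pairs within a class. Outside a negligible event, every member $r$ satisfies

$$G(r)-G(r')\le\operatorname{tr}\{M(A_{r'})-M(A_r)\}+C\le C .$$

A union bound in (8) over the representatives gives

$$G_{pq}\le\frac2s\lfloor m/2\rfloor\log n+C(\log\log n+\mathcal E_n+x).$$

Take $s$ close to one and use (11).

*Part (ii).* Since $\Lambda\ge0$, we may assume that $\mathcal E_n$ exceeds a large multiple of $J^2/n$. Let a band of size $N$ and central frequency $\omega$ attain (3). Put $\rho=N/n$ and

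$$k(\lambda)=\sum_\pm\frac{\rho^2}{\rho^2+1-\cos(\lambda\pm\omega)}.$$

Then $0<k\le2$, $\int k\le2\rho$, and $k\ge c$ on the band. For $0<\eta\le1$, let $w=\chi(1+\eta k)$, where the constant $\chi$ makes $\int\log w=0$. We have $1/3\le\chi\le1$, $1-\chi\le2\eta\rho$ and $\int(w-1)^2\le C\eta^2\rho$.

By the Fejér–Riesz theorem, $w=|\phi_1/\theta_1|^2$ with $\phi_1,\theta_1\in\mathcal P_2$. If $\omega=0$, both can be taken in $\mathcal P_1$. The choice $\phi=\phi_*\phi_1$, $\theta=\theta_*\theta_1$ shows that $r=\phi_1/\theta_1$ belongs to $\mathcal F_{pq}$.

Taking $v=Py$ in the definition of $M(A)$ gives $G(r)\ge y^\top Hy$ with $H=(I-P)(I-A)(I-P)$. Here $\operatorname{tr}H=\operatorname{tr}P(A-I)-\operatorname{tr}(A-I)$. Each column of $T$ has squared norm at most $\int w$, so

$$\operatorname{tr}(A-I)\le n\int(w-1-\log w)\le C\eta^2N.$$

By (7) and $\rho J\le(NJ^2/n)^{1/2}$,

$$\operatorname{tr}P(A-I)\ge c\eta\sqrt{\mathcal E_nN}-2\eta\rho J-C\ge\tfrac c2\eta\sqrt{\mathcal E_nN}-C.$$

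Choose $\eta$ to be a small multiple of $(\mathcal E_n/N)^{1/2}\le1$. Then $\operatorname{tr}H\ge c\mathcal E_n-C$. Also $\|H\|\le2$, and $\|H\|_F^2\le C(1+\mathcal E_n)$ by Lemma 3(i). Thus (6) gives $G(r)\ge c\mathcal E_n-Cx$ outside a negligible event. Now use (10) and (11). Restricting to bands centered at zero proves the claim for $\mathcal E_n^0$. □

**Proof of Corollary 1.** Underfitted orders are excluded by Theorem 1(iii). A model with $k=p+q-p_*-q_*\ge1$ surplus parameters pays an extra penalty $k\log n$, while $2\lfloor m/2\rfloor\le k/2$. Theorem 1(i) with $\varepsilon=1/4$ gives (i) for small $c_1$. For large $c_2$, Theorem 1(ii) gives $\Lambda(p_*+2,q_*+2)>4\log n$, which proves (ii). □

**Proof of Theorem 2.** Here $x=o(J)$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on $m$, but constants written $C$ do not.

*Part (i).* By (9), we need only consider $r\in\mathcal N$ with $D(r)=O(J)$. Truncate $A$ to $\tilde A$ as in Proposition 1, now at $\tau=8d$, so that $\tau-1-\log\tau\ge\pi d$. By (5), (6) and a union bound,

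$$G(r)\le\operatorname{tr}\{M(I)-M(\tilde A)\}+o(J)$$

for all these $r$, outside a negligible event. Put $N=N(\tau)=O(J)$. Lemma 3(i) and (ii) give

$$\sum_i\log_+(a_i/\tau)\le\pi dN+o(J).$$

Order the $\tilde a_i$ increasingly. Eigenvalue interlacing in (4) shows that $\operatorname{tr}M(\tilde A)\ge\sum_{i\le n-J}\tilde a_i$. Using $\det A=1$, we obtain

$$\begin{aligned}\operatorname{tr}\{M(I)-M(\tilde A)\}&\le-\sum_{i\le n-J}(\tilde a_i-1-\log\tilde a_i)+\sum_{i>n-J}\log\tilde a_i+\sum_i\log_+(a_i/\tau)\\&\le-\pi d(N-J)_++J\log\tau+\pi dN+o(J)\\&\le\{\pi d+\log(8d)+o(1)\}J.\end{aligned}$$

Since $d=m+p_*+q_*$, part (i) follows from (11).

*Part (ii).* We first show that the splines resolve a full band. Let $Q$ be the projection onto the span of the $e_j$ with $|j|<J_0/2$. For these $j$, put $s_0=1$ and

$$s_j(u)=\sum_{l\in\mathbb Z}\Big(\frac j{j+lJ_0}\Big)^\kappa e^{2\pi i(j+lJ_0)u},\qquad j\ne0.$$

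The $\kappa$th derivative of $s_j$ is a measure on the knots, so $s_j$ is a spline. The $s_j$ are orthogonal in $L^2[0,1]$ and have norms at most $\pi/2$. For $\psi=\sum c_je^{2\pi iju}$ and $s=\sum c_js_j$, we thus have $\langle\psi,s\rangle=\|\psi\|_2^2$ and $\|s\|_2\le\frac\pi2\|\psi\|_2$.

On both function spaces, differentiation has $L^2$ norm $O(J)$. Replacing integrals by averages over the points $t/n$ therefore introduces errors $O(J/n)\|\psi\|_2^2$. It follows that $QP_{\mathcal W}Q\succeq Q/3$ for large $n$, and hence $\mathcal E_n^0\ge J/10$. Since $\Pi_*(Z)$ commutes with $Q$ and has bounded condition number, also $QP^\circ Q\succeq Q/C$.

Next we construct a filter, of the inverse Chebyshev type used in signal processing. The lower bound is trivial for $m=1$ if $C_*\ge\pi$, so let $k=2\lfloor m/2\rfloor\ge2$. With $\mathfrak T_k$ the Chebyshev polynomial, put

$$\lambda_*=\frac{\pi J_0}n,\qquad\xi=\frac{\sin(\lambda_*/2)}{|\sin(\lambda/2)|},\qquad H=1+\frac{\mathfrak T_k(\xi)^2}k,\qquad H_\tau=\frac H{1+H/\tau}.$$

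Let $w$ be the multiple of $H_\tau$ with $\int\log w=0$. It is a ratio of strictly positive cosine polynomials of degree at most $k$. As in the proof of Theorem 1(ii), it comes from some $r\in\mathcal F_{p_*+m,q_*+m}$. Its maximum over $|\lambda|\ge\lambda_*$ is $w_0=w(\lambda_*)$, and $-\log w_0=\int\log(w/w_0)$.

For $|\lambda|\ge\lambda_*$, evenness of $k$ gives

$$0\ge\log(w/w_0)\ge-\{1-\mathfrak T_k(\xi)^2\}/k\ge-\min(1,k^2\xi^2)/k.$$

Since $\xi\le\pi\lambda_*/(2|\lambda|)$, this range contributes at least $-\lambda_*$ to the average. For $|\lambda|<\lambda_*$,

$$\log(w/w_0)\ge2k\operatorname{arccosh}\xi-\log(4k+4)-\log(1+H/\tau).$$

In this range $H=O((\lambda_*/|\lambda|)^{2k})$. We can therefore fix $\tau\ge1$, depending only on $k$, so that the last term contributes at least $-\lambda_*$. Substituting $\lambda=\lambda_*u$ and using $\int_0^1\operatorname{arccosh}(1/u)\,du=\pi/2$, we get

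$$-\log w_0\ge(\pi k-\log k-C)J/n. \tag{12}$$

Moreover, $w$ is bounded above and below and $\int|\log(w/w_0)|=O(J/n)$. Hence $\int(w-1)^2=O(J/n)$.

Finally, we use the spline to cancel the band on which $w$ is large. Let $L^\circ=P^\circ Q(QP^\circ Q)^{-1}Q$, with the inverse taken on the range of $Q$. This matrix has norm at most $C$ and rank at most $J$, and $Q(I-L^\circ)=0$. The matrix $L=\Pi_*(S)\Pi_*(Z)^{-1}L^\circ$ maps into $V$. The circulant comparison therefore gives

$$\operatorname{tr}M(A)\le\|T(I-L)\|_F^2=\|T^\circ(I-L^\circ)\|_F^2+O(1)\le w_0(n+CJ)+O(1).$$

By (12), $EG(r)\ge(\pi k-\log k-C)J$. By (5), (6) and Lemma 3(i), $G(r)=EG(r)+o(J)$ outside a negligible event. Equations (10) and (11) complete the proof. □

**Proof of Corollary 2.** Theorem 1(ii) and $\mathcal E_n^0\ge J/10$ give $\Lambda(p_*+1,q_*+1)\ge cJ>2c_n$ with probability tending to one. □

**Proof of Theorem 3.** We have $b_n=O(1)$ and $J^2/n\to0$. By Corollary 1 and Theorem 1(ii), it suffices to prove $\mathcal E_n=O_p(1)$ in (i), and $\Pr(\mathcal E_n^0\ge n^c)\to1$ in (ii). Constants may now depend on the law of the covariates.

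*Part (i).* Write $\lesssim$ for an inequality up to a power of $\log n$. Enlarge the spline space to all piecewise polynomials of order $\kappa$ on the $J_0$ cells, which can only increase the leverages. Let $\mathbf u(\cdot)$ be a cellwise basis that is orthonormal for the law of $X_t$, so that $\|\mathbf u\|^2\le CJ$. Let $\Psi$ have rows $n^{-1/2}\mathbf u(X_t)^\top$.

Let $l_0$ be the largest power of two not exceeding $n/(J\log^2n)$. For each power of two $l\le l_0$, divide time into blocks of length $l$. Berbee's (1979) lemma gives a sequence $X^{(l)}$ with the same block laws, independent odd blocks and independent even blocks, in which each block differs from the original with probability at most $\beta(l)$. Let $E_l$ be the set of times at which the two sequences differ, and define $\Psi^{(l)}$ from $X^{(l)}$.

We use Bernstein's inequality in Hilbert space (Pinelis 1994). A sum of independent centered vectors, with norms at most $a$ and total variance at most $v$, has norm at most $C(\sqrt{vu}+au)$ with probability at least $1-2e^{-u}$. With probability tending to one, the following hold for all $l$.

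- We have $|E_l|\lesssim nl^{-\nu}$, by Markov's inequality.
- For $j\ne0$, we have $\|e_j^*\Psi^{(l)}\|^2\lesssim Jl^{1-\nu}/n+l/n$. Indeed, a block sum of $e^{-it\lambda_j}\{\mathbf u(X_t)-E\mathbf u(X_t)\}$ has norm at most $Cl\sqrt J$ and variance at most $CJl^{2-\nu}$.
- Each cell's block of $\Psi^{(l_0)\top}\Psi^{(l_0)}$ is within $1/4$ of the identity. For its entries, both $a$ and $v$ are $O(Jl_0/n)=O(\log^{-2}n)$.

Call a cell *bad* if it contains $X_t$ or $X_t^{(l_0)}$ for more than $cn/J$ times $t\in E_{l_0}$. There are $\lesssim Jl_0^{-\nu}$ bad cells, and together they contain $\lesssim nl_0^{-\nu}$ observations. Let a subscript $g$ denote restriction to the columns of the other cells. For small $c$, the eigenvalues of $\Psi_g^\top\Psi_g$ lie in $[1/2,3/2]$.

Let $Q$ project onto any $N$ Fourier vectors with nonzero frequencies. If the rows of $H$ vanish outside a set $E$, then

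$$\|QH\|_F^2\le\min\{\|H\|_F^2,\ \|H\|^2N|E|/n\}. \tag{13}$$

The bad cells therefore contribute $\lesssim\min(J,N)l_0^{-\nu}$ to the sum of these $N$ leverages. Let $l$ be the largest power of two not exceeding $\min(l_0,n/N)$. The other cells contribute at most

$$4\|Q\Psi_g^{(l)}\|_F^2+4\|Q(\Psi_g-\Psi_g^{(l)})\|_F^2\lesssim\min(J,N)(l^{-\nu}+J^{-1}).$$

For the second term we used both bounds in (13) when $l=l_0$. When $l<l_0$, we have $N\ge J$ and the first bound suffices.

Since $l^{-1}\lesssim\max(J,N)/n$ and $2\nu\le1$, the squared sum of the leverages, divided by $N$, is $\lesssim J(J/n)^{2\nu}+J^{-1}$. This tends to zero polynomially. Frequency zero adds at most one to the sum, so $\mathcal E_n\le1+o_p(1)$.

*Part (ii).* For $s\in\mathbb Z$, take mutually independent variables $U_s$ and $L_s$, with $U_s$ uniform on $[0,1]$ and $\Pr(L_s\ge k)=k^{-1-\nu}$ for integers $k\ge1$. Episode $s$ covers the times $s,\dots,s+L_s-1$. Put $X_t=U_s$, where $s$ is the earliest episode covering $t$. Such an episode exists because $EL_s<\infty$.

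The process is stationary with uniform marginals. Its values from time $k$ onward depend only on episodes $s>0$, unless an episode $s\le0$ reaches $k$. That event has probability $O(k^{-\nu})$, so the process belongs to $\mathcal M_\nu$.

Choose at least $cJ$ B-splines $B_i$ with disjoint supports, each exceeding $c$ on a set of length at least $c/J$. Put $v_i=(B_i(X_t))_{t\le n}$ and $l=\lceil n/J\rceil$. Call $s\in[1,n-3l]$ a *candidate* if $2l\le L_s\le3l$ and $B_i(U_s)>c$ for one of the chosen $i$. The number of candidates is binomial, with mean of order $J(J/n)^\nu\to\infty$.

Given that $s$ is a candidate, each of the following has probability $1-o(1)$.

- No earlier episode reaches $s+l$, so that $X_t=U_s$ for $s+l\le t<s+2l$.
- We have $\|v_i\|^2\le l\log n$, because its conditional mean is $O(l)$.

Hence, with probability tending to one, at least $cJ(J/n)^\nu$ candidates have both properties.

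Let $Q$ project onto the frequencies $|j|<J$. It dominates the Fejér matrix, the circulant with eigenvalues $(1-|j|/J)_+$. That matrix has nonnegative entries, which are at least $cJ/n$ within distance $n/(2J)$ of the diagonal. Each of the retained candidates therefore adds at least $cl$ to the corresponding $v_i^\top Qv_i$. The $v_i$ are orthogonal, so

$$\sum_{|j|<J}\ell_j\ge\sum_{i:v_i\ne0}\frac{v_i^\top Qv_i}{\|v_i\|^2}\ge\frac{cJ(J/n)^\nu}{\log n}.$$

Thus $\mathcal E_n^0\ge cJ(J/n)^{2\nu}/\log^2n$, which grows polynomially. □

**Proof of Theorem 4.** After minimization over $\boldsymbol\beta$, and up to an additive constant, the restricted criterion is

$$R(r)=(n-J)\log y^\top M(A)y+\log\det A_{11}.$$

By (4) and $\det A=1$, the determinant of $M(A)$ on $V^\perp$ is $1/\det A_{11}$. Consequently $\exp[\{R(1)-R(r)\}/2]$ is the density, relative to the uniform law, of the direction of a centered Gaussian vector in $V^\perp$ with precision $M(A)$. It has expectation one when $y\sim N(0,I)$.

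Round the reciprocal zeros of $\phi$ and $\theta$ to a grid of mesh $n^{-2}$ in the closed disc, preserving conjugacy. This leaves $O(n^{2(p+q)})$ filters. By (14) below, it changes the quadratic form $A$ by a factor $1+O(1/n)$, and so changes $R(r)$ by $O(1)$. For $m\ge0$, Markov's inequality and a union bound give

$$\mathcal R(p_*,q_*)-\mathcal R(p,q)\le4(p+q)\log n+2x+C$$

outside a negligible event. This is less than the penalty for one more parameter.

For $m<0$, (9) and Lemma 4(i) give $y^\top M(A)y\ge\mathcal L_0+cn$ for all $r$. Also $\log\det A_{11}\ge-CJ\log n=-o(n)$. These orders are therefore excluded as well. □

### B. Preliminary lemmas

**Lemma 1** *If $\mu(t)<1$, then $\int\log_+(w/t)\le2d\tan\{\pi\mu(t)/2\}$.*

*Proof.* Assume $\mu=\mu(t)>0$. Let $\Gamma$ be the union of the nondegenerate closed arcs on which $w\le t$, and let $g$ be the Green function of its complement in the Riemann sphere. The function $r(z)r(1/z)$ equals $w$ on the circle and has at most $2d$ poles $z_i$, counted with multiplicity. By the maximum principle,

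$$\log_+\{w(\lambda)/t\}\le\sum_ig(z_i,e^{i\lambda}).$$

With $\omega_z$ the harmonic measure on $\Gamma$, we have

$$g(z,y)=g(z,\infty)-\log|z-y|+\int_\Gamma\log|\xi-y|\,\omega_z(d\xi).$$

Averaging over $|y|=1$ gives $\int g(z,e^{i\lambda})=g(z,\infty)-\log_+|z|$. This function is continuous on the sphere and harmonic off the circle, so it is at most $\max_{|z|=1}g(z,\infty)$.

Now $g(z,\infty)$ is the supremum of $k^{-1}\log|u(z)|$ over $k\ge1$ and polynomials $u$ of degree $k$ with $|u|\le1$ on $\Gamma$ (Ransford 1995, Section 5.5). The Remez inequality of Tikhonov and Yuditskii (2020) states that if $|u|\le1$ on a subset of the circle of length at least $2\pi-s$, then $|u|\le\mathfrak T_k(\sec(s/4))$ on the whole circle. Taking $s=2\pi\mu$, we obtain

$$\max_{|z|=1}g(z,\infty)\le\operatorname{arccosh}\sec(\pi\mu/2)\le\tan(\pi\mu/2).\qquad\square$$

**Lemma 2** *Let $f$ be a rational function that is bounded on the unit circle, and let $\upsilon(u)$ be the normalized measure of $\{|f|>u\}$. Then $\int_0^\infty\upsilon(u)^{1/2}du\le C(\int|f|^2)^{1/2}$, where $C$ depends only on the degree of $f$.*

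*Proof.* We use a decomposition familiar in harmonic analysis (Carbery et al. 1998). After reflecting zeros and poles into the closed disc, $|f|$ is a constant multiple of $\prod_i|e^{i\lambda}-z_i|^{\pm1}$. Each distance is comparable to the larger of $1-|z_i|$ and the arc distance from $\lambda$ to $\arg z_i$.

Cut the circle into boundedly many arcs, on each of which the nearest $\arg z_i$ is fixed and the distance $v$ to it is monotone. On such an arc, every $|e^{i\lambda}-z_i|$ is comparable to $\max(v,v_i)$ for a constant $v_i$. After further cuts at the $v_i$, $|f|$ is comparable to a multiple of $v^k$ for an integer $k$.

The functional $\int_0^\infty\upsilon^{1/2}du$ is subadditive over disjoint supports. On each dyadic range of $v$ it is at most a constant times the $L^2$ norm on that range. Apart from at most two incomplete ranges, these norms are comparable to a geometric sequence with ratio $2^{k+1/2}\ne1$. Their sum is therefore at most a constant times the largest of them. □

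**Lemma 3** *The following hold with constants depending only on $d$.*

*(i) For every $t>0$, both $N(t)$ and $\#\{j:w(\lambda_j)>t\}$ differ from $n\mu(t)$ by at most $C$. Consequently $|D(r)-n\int f^2|\le C$.*

*(ii) If $\mu(t)<1$, then $\sum_i\log_+(a_i/t)\le2dn\tan\{\pi\mu(t)/2\}+C\log_+(\|A\|/t)$.*

*(iii) There are $t_0\ge3$ and $C_0$ such that $\sum_i\log_+(a_i/t)\le C_0\{1+N(t)\}$ for all $t\ge t_0$.*

*(iv) $\|T\|+\|T^{-1}\|+\|T-I\|_F\le\{2+D(r)\}^C$.*

*Proof.* The matrix $A-A^\circ$ has bounded rank, and $\{w>t\}$ consists of at most $d$ arcs. This gives the counts in (i), and integrating over levels gives the consequence. For (ii), integrate $N(u)/u$ over $t<u<\|A\|$ and apply (i) and Lemma 1.

For $|a|\le1$, we have $\int\big|\log|1-ae^{i\lambda}|\big|\le2\log2$. Hence $\int|\log w|\le C$, and we can choose $t_0\ge3$ such that $\mu(t)\le1/2$ for all $t\ge t_0$. Fix such a $t$ and put $\rho=\mu(t)+1/n$. Lemma 1 gives $\int\log_+(w/t)\le4d\rho$. The Poisson formula then gives $|r(z)|^2\le Ct$ on $|z|=e^{-\rho}$.

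On moving radially to $|z|=e^{-1/n}$, each factor $|1-az|$ changes by a ratio between $(Cn\rho)^{-1}$ and $C$. Conjugation by $\operatorname{diag}(e^{-j/n})_{j\le n}$ shows that $\|T\|\le e\sup_{|z|=e^{-1/n}}|r(z)|$. Therefore

$$\|A\|\le Ct\{1+n\mu(t)\}^{2d}.$$

Together with (i) and (ii), this proves (iii).

Since $N(t_0)\le4D(r)$, the last display also bounds $\|T\|$ as claimed in (iv). The same argument applies to $1/r$, for which $D$ is unchanged. Finally, $T$ has unit diagonal, so

$$\|T-I\|_F^2=\sum_i(a_i-1-\log a_i)\le C(\|A\|+\|A^{-1}\|)D(r).\qquad\square$$

**Lemma 4** *Let $m=\min(p-p_*,q-q_*)$ and let $n$ be large.*

*(i) If $m<0$, then $D(r)\ge cn$ on $\mathcal F_{pq}$.*

*(ii) On $\mathcal F_{p_*q_*}$, we have $\|F\|^2\le CD(r)/n$.*

*(iii) If $m\ge0$ and $C'$ is fixed, then $\{r\in\mathcal F_{pq}:D(r)\le C'\log n\}$ can be partitioned into at most $n^{\lfloor m/2\rfloor}(\log n)^C$ classes, within each of which $\|M(A_r)-M(A_{r'})\|_F\le1/\log n$.*

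*Proof.* Suppose $D(r_n)=o(n)$, and pass to a subsequence along which the coefficients converge to those of $(\phi,\theta)$. By Lemma 3(i), $|\phi\theta_*|=|\theta\phi_*|$ on the circle. Both products equal one at the origin and have no zero in the open disc, so they are equal. By (C1), $\phi=\phi_*\psi$ and $\theta=\theta_*\psi$ for a polynomial $\psi$ of degree at most $m$. In particular $m\ge0$, which proves (i).

For (ii), the claim is trivial unless $D(r)/n$ is small. In that case the preceding argument places $(\phi,\theta)$ near $(\phi_*,\theta_*)$. Let $\Delta=\phi\theta_*-\theta\phi_*$, with coefficient norm $\|\Delta\|$. Then $\|F\|\le C\sup_{|z|=1}|r-1|\le C\|\Delta\|$. Also $\Delta(S)=(\theta\phi_*)(S)(T-I)$, so $n\|\Delta\|^2\le C\|T-I\|_F^2\le CD(r)$.

For (iii), Lemma 3(iv) bounds $\|T^{\pm1}\|$ and $\|T-I\|_F$ by $L=(\log n)^C$. Fix $\rho_0\in(0,1)$ above the moduli of the reciprocal zeros of $\theta_*$. By the first paragraph, at most $m$ reciprocal zeros of $\theta$ have modulus above $\rho_0$.

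Put $\eta=L^{-10}\log^{-2}n$. Round each reciprocal zero $a$ of $\theta$ to a grid point $a'$ with $|a-a'|\le\eta\max(1-|a|,1/n)$, preserving real zeros and conjugate pairs. This needs $C\eta^{-2}$ points in $|a|\le\rho_0$, $C\eta^{-1}\log n$ points on the real axis, and $C\eta^{-2}n$ points in the whole disc. At most $\lfloor m/2\rfloor$ pairs need the last grid. There are thus at most $n^{\lfloor m/2\rfloor}(\log n)^C$ rounded polynomials $\theta'$. Since

$$\|(I-a'S)(I-aS)^{-1}-I\|\le|a-a'|\min\{n,(1-|a|)^{-1}\}, \tag{14}$$

we have $\|(\theta/\theta')(S)-I\|\le C\eta$.

The matrix $(T-I)(\theta/\theta')(S)=\{\Delta/(\theta'\phi_*)\}(S)$ is therefore within Frobenius distance $C\eta L$ of $T-I$. For given $\theta'$, it lies in a ball of radius $2L$ in a fixed linear space of dimension at most $d$. Cover that ball by $(CL/\eta)^d$ balls of radius $\eta$. Within each resulting class, $\|T-T'\|_F\le C\eta L$, and (5) completes the proof. □
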